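\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\re}{Re}
\renewcommand{\epsilon}{\varepsilon}

\title{The price of a circuit:\\ Tight bounds for high-accuracy proper agnostic tomography\\ of $t$-doped states under quantum ETH}
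\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state is \emph{$t$-doped} if it can be prepared with Clifford gates and $t$ arbitrary single-qubit gates. Suppose an unknown $n$-qubit state has fidelity $\tau$ with such a state. The stabilizer bootstrapping method of Chen, Gong, Ye, and Zhang matches this fidelity up to error $\epsilon$ in time $n^3(2^t/\tau)^{O(\log 1/\epsilon)}$. Its output need not be $t$-doped, and its authors asked for a proper algorithm. We show that at high accuracy, and assuming the quantum exponential time hypothesis (QETH), properness makes the exponent quadratic in $t$.
\begin{itemize}[leftmargin=*]
\item \textbf{A proper algorithm}: Time $n^3(2^t/\epsilon)^{O(t)}(1/\tau)^{O(\log 1/\tau)}$ suffices.
\item \textbf{Matching lower bounds}: Under QETH, time $2^{\Omega(t^2)}$ is necessary for some $\epsilon=1/\poly(t)$, and the factor $(1/\epsilon)^{\Omega(t)}$ is necessary as well. Both bounds hold for pure inputs with $\tau=0.99$, and even for estimating the best fidelity.
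\item \textbf{No short hypotheses}: Under QETH, for every $\delta\in(0,1)$ there is $c>0$ such that, for mixed inputs and $\epsilon=2^{-t^\delta}$, time $2^{t^{2-\delta}}$ is necessary even if the doping gates are $T$ gates and the algorithm may output any pure state with a $2^{t^c}$-bit preparation circuit.
\end{itemize}
Unconditionally, we exhibit a pure state with exactly $2^{2t(t-1)}$ closest $t$-doped states, each of fidelity $1-o(1)$.
\end{abstract}

\tableofcontents

\section{Introduction}

Reconstructing a general $n$-qubit state takes exponentially many copies, so scalable tomography has to fit a restricted model. A natural model in fault-tolerant computation is a Clifford circuit \emph{doped} with $t$ non-Clifford single-qubit gates. When the model is exactly right, the state can be learned in time $\poly(n,2^t,1/\epsilon)$~\cite{GIKL23}; see also~\cite{LOH24,HG24}. When the model is only an approximation, one asks to compete with the best fit.

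\begin{definition}[Agnostic tomography~\cite{GIKL24,CGYZ}]\label{def:agnostic}
For a class $\cC$ of pure states, let $F_\cC(\rho)=\sup_{\ket\phi\in\cC}\bra\phi\rho\ket\phi$. An algorithm for \emph{agnostic tomography of $\cC$} receives $0<\epsilon\le\tau$ and copies of a state $\rho$ with $F_\cC(\rho)\ge\tau$. With probability at least $2/3$ it must describe a hypothesis whose fidelity with $\rho$ is at least $F_\cC(\rho)-\epsilon$. It is \emph{proper} if the hypothesis lies in $\cC$.
\end{definition}

Chen, Gong, Ye, and Zhang~\cite{CGYZ} introduced stabilizer bootstrapping for this task. For stabilizer states it is proper and takes time $\poly(n,1/\epsilon)(1/\tau)^{O(\log 1/\tau)}$. For $t$-doped states it takes time $n^3(2^t/\tau)^{O(\log1/\epsilon)}$, but it returns an arbitrary state of a stabilizer code with $2t$ logical qubits. Preparing that state may take $2^{\Omega(t)}$ non-Clifford gates, although $t$ would do. They left the proper problem open, which leads to our question:
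\begin{center}
\emph{How much of the speed of stabilizer bootstrapping survives if the output must be a small circuit?}
\end{center}
We show that under QETH, at high accuracy, the dependence on $t$ rises to that of exhaustive search.

\subsection{Our results}

Write $\cD_t$ for the class of $t$-doped states and $\cT_t\subseteq\cD_t$ for the subclass in which every non-Clifford gate is a $T$ gate.

\subsubsection{A proper algorithm}

We first give the upper bound against which our lower bounds are measured.

\begin{theorem}[Informal, see Theorem~\ref{thm:alg}]\label{thm:alg-inf}
For $t\ge1$, proper agnostic tomography of $\cD_t$ and of $\cT_t$ is possible in time $n^3(2^t/\epsilon)^{O(t)}(1/\tau)^{O(\log1/\tau)}$.
\end{theorem}

\subsubsection{Matching lower bounds}

For constant $\tau$ this runtime is $n^3\cdot2^{O(t^2)}\cdot(1/\epsilon)^{O(t)}$. Our main result is that, under QETH, neither exponent can be improved for $\cD_t$.

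\begin{theorem}[Informal, see Theorem~\ref{thm:proper}]\label{thm:proper-inf}
Under QETH, proper agnostic tomography of $\cD_t$ needs time $2^{\Omega(t^2)}$ when $n=2t$ and $\epsilon=t^{-31}$. It also cannot be done in time $g(t)\poly(n)(1/\epsilon)^{o(t)}$ for any function $g$. Both statements hold for pure inputs with $\tau=0.99$, and for the task of estimating $F_{\cD_t}(\rho)$ to error $\epsilon$.
\end{theorem}

For example, take $t=\log n$ and $\epsilon=(\log n)^{-31}$. The improper algorithm of~\cite{CGYZ} runs in time $n^{O(\log\log n)}$, whereas under QETH the proper problem has complexity $n^{\Theta(\log n)}$. Letting the hypothesis use ancillas, measurements, and classical control does not help.

Stabilizer bootstrapping succeeds by listing all approximate local maximizers of the fidelity. The example behind Theorem~\ref{thm:proper-inf} shows, with no assumption, that for doped states even the global maximizers are too many to list.

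\begin{theorem}[Informal, see Theorem~\ref{thm:landscape}]
For every $t\ge2$, some pure state on $2t$ qubits has exactly $2^{2t(t-1)}$ closest $t$-doped states. Each has fidelity at least $1-t^{-4}$ with it, and they are $1/\poly(t)$ apart.
\end{theorem}

\subsubsection{No short hypotheses}

Theorem~\ref{thm:proper-inf} uses small rotations and an exact gate budget. One might hope to escape it by fixing the gate set or by allowing more gates in the output. Our last result excludes both, for mixed inputs and a smaller $\epsilon$.

\begin{theorem}[Informal, see Theorem~\ref{thm:short}]\label{thm:short-inf}
Under QETH, for every $\delta\in(0,1)$ there is $c>0$ such that the following holds. For mixed inputs and $\tau=\epsilon=2^{-t^\delta}$, no algorithm running in time $\poly(n)2^{t^{2-\delta}}$ performs agnostic tomography of $\cT_t$ with pure hypotheses described by $\poly(n)2^{t^c}$ bits. The description language is arbitrary, provided the state can be prepared within the same time bound.
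\end{theorem}

These instances have $n=t$. Full tomography therefore finds a suitable pure hypothesis with $2^{O(t)}$ bits in time $2^{O(t)}$, and Theorem~\ref{thm:alg-inf} finds one with $t$ $T$ gates in time $2^{O(t^2)}$. Allowing $2^{t^c}$ bits saves almost nothing over the second option.

\subsection{Outlook}

\noindent\textbf{Constant accuracy.}\enspace Our lower bounds need $\epsilon\to0$ and inputs outside the model. We do not know a bound of $2^{\omega(t)}$ from a worst-case assumption for constant $\epsilon$, or for exactly $t$-doped inputs.

\smallskip\noindent\textbf{Pure inputs.}\enspace Theorem~\ref{thm:short-inf} uses mixed inputs in an essential way. Does it hold for pure inputs?

\subsection{Roadmap}

Section~\ref{sec:overview} outlines the proofs, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:alg} gives the algorithm. Sections~\ref{sec:proper} and~\ref{sec:short} prove the lower bounds and can be read independently. Routine proofs are in Appendix~\ref{app}.

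\section{Overview of techniques}\label{sec:overview}

\subsection{The proper algorithm}

The best $t$-doped state lies in a stabilizer code with $2t$ logical qubits. Local search from a good stabilizer state of this code ends after $O(t+\log1/\tau)$ steps, at a state that stabilizer bootstrapping can find. In the basis of that state, the code is supported on a small subspace of $\F_2^n$. We sample the directions of this subspace that carry weight, replace the others by random directions, and guess the circuit.

\subsection{Matching lower bounds}

The Clifford part of a $t$-doped circuit can hold $\Theta(t^2)$ bits. We want these bits to encode an assignment to a formula, and we must rule out every unintended circuit.

Our input is close to $\ket{0^n}$, with three small amplitudes on each two-qubit block. One gate removes at most two stabilizer generators, so matching $t$ blocks uses the entire budget. We show that this forces any near-optimal hypothesis to be a product over blocks followed by CZ gates. The CZ gates affect only strings that meet several blocks, where the input vanishes, so all choices of them tie. A small perturbation of the input then breaks the tie according to the formula.

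\subsection{No short hypotheses}

With a large gate budget no such rigidity is available, and we bound information instead. A table of $N$ bits can be queried with $O(\sqrt N)$ $T$ gates, so the intended hypothesis can store an assignment to nearly $t^2$ variables. We attach a random \emph{tag} to every possible table entry. A short hypothesis knows few tags. A mixed input lets us impose linear constraints on amplitudes, and these force a good hypothesis to answer every challenge of a verification protocol with correctly tagged entries.

The difficulty is that ``few'' means $2^{t^c}$, far more than the size of the table. A dishonest hypothesis could store separate entries for every clause. We defeat this with a commitment scheme built from the low-degree extension of the assignment. For any fixed set of known entries, some challenge makes the commitment binding. All challenges are served by the same table of nearly linear size.

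\section{Related works}\label{sec:related}

\noindent\textbf{Learning doped states.}\enspace Our starting point is~\cite{CGYZ}, whose list-decoding theorem we use as a subroutine. For pure inputs, Arunachalam, Dutt, Grewal, and Gupte~\cite{ADGG} have since given an improper agnostic algorithm with runtime $\poly(n,2^t,1/\epsilon)$. Theorem~\ref{thm:proper-inf} shows that under QETH it has no proper counterpart for $\cD_t$. Efficient recovery is possible for typical doped circuits and for Clifford-scrambled product states under suitable promises~\cite{AJEB,Haug}. The lower bound from pseudorandom states noted in~\cite{GIKL23} applies to improper algorithms too, and so cannot exceed $2^{O(t)}$.

\smallskip\noindent\textbf{Hardness of magic and of closest states.}\enspace The closest lower bound is that of Leone, Eisert, and Oliviero~\cite{LEO}. Under a variant of ETH, they show that membership in the stabilizer polytope, and in the convex hull of $t$-doped states, needs time $\exp(n^{2-o(1)})$ at accuracy $\epsilon=2^{-\Theta(n)}$. We borrow their idea of storing a formula in the edges of a graph of CZ gates. Their hardness is already present at $t=0$ and is of order $\exp(\log^2(1/\epsilon))$ at most. Ours comes from the doping gates, and holds where the case $t=0$ is easy. We prove no lower bound for the factor $(1/\tau)^{O(\log 1/\tau)}$. Bakshi et al.~\cite{Bakshi} show that the closest product state problem is NP-hard at inverse-polynomial accuracy, also by placing a polynomial in the amplitudes of the input. Liang~\cite{Liang} proves NP-hardness of proper PAC learning of Clifford circuits.

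\smallskip\noindent\textbf{Hardness of finding short programs.}\enspace Using random strings to turn description length into the weight of an assignment to a monotone formula is due to Hirahara~\cite{Hirahara}, building on Ilango~\cite{Ilango}. Marx~\cite{Marx} obtained very large gaps for monotone formulas by hashing the variables set to true. Our commitment applies this hashing idea recursively along the lines of the sumcheck protocol~\cite{LFKN}, which keeps the honest table nearly linear. Enforcing choices by linear equations goes back to Arora, Babai, Stern, and Sweedyk~\cite{ABSS}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$ unless indicated. The classes $\cD_t$ and $\cT_t$ consist of the states obtained from $\ket{0^n}$ by unitary circuits with at most $t$ non-Clifford gates. They are compact, and closed under Clifford gates and global phases. For $L\in\mathrm{GL}_n(\F_2)$, let $P_L$ be the CNOT circuit $\ket x\mapsto\ket{Lx}$.

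\subsection{Stabilizer maps and doped states}

A \emph{stabilizer map} is a linear map composed of Clifford gates, preparations $\ket0$, and projections $\bra0$.

\begin{fact}[\cite{Fattal}]\label{fact:normal}
Up to a Clifford unitary on each side, a bipartite stabilizer state consists of Bell pairs and qubits in state $\ket0$. Equivalently, a nonzero stabilizer map from $a$ qubits to $n$ qubits is proportional to $C'(I^{\otimes r}\otimes\ket{0^{n-r}}\!\bra{0^{a-r}})C$ for some $r$ and some Clifford unitaries $C,C'$.
\end{fact}

\begin{definition}
$\cP_t$ is the set of unit vectors proportional to $K(\chi_1\otimes\cdots\otimes\chi_t)$, where the $\chi_i$ are arbitrary two-qubit states and $K$ is a stabilizer map from $2t$ qubits to $n$ qubits.
\end{definition}

The following facts are standard (compare~\cite{BCHK,GIKL23,LOH24}). We prove them in Appendix~\ref{app}.

\begin{lemma}\label{lem:basic}
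Let $\cC$ be $\cD_t$ or $\cT_t$.
\begin{enumerate}[label=(\alph*)]
\item A Clifford circuit with ancillas, measurements, classical control, and at most $t$ other single-qubit gates on each branch outputs a mixture of states in $\cP_t$. In particular $\cD_t\subseteq\cP_t$.
\item Every two-qubit state with real amplitudes is $1$-doped.
\item If $n\ge2t$, every state of $\cC$ equals $C(\ket\xi\otimes\ket{0^{n-2t}})$, with $C$ Clifford and $\ket\xi$ a $2t$-qubit state of $\cC$.
\item On $h$ qubits, one can list $2^{O(h^2+ht)}(t/\eta)^{O(t)}$ circuits for states of $\cC$ that form an $\eta$-net of $\cC$ in Euclidean distance, up to global phase.
\end{enumerate}
\end{lemma}

\subsection{Subroutines}

Two stabilizer states are \emph{neighbors} if their fidelity is $1/2$. Every neighbor of $\ket s$ has the form $(I+i^\ell P)\ket s/\sqrt2$ with $P$ a Pauli operator~\cite{Garcia}. Call $\ket s$ a \emph{$3/4$-approximate local maximizer} for $\rho$ if no neighbor has fidelity with $\rho$ above $\frac43\bra s\rho\ket s$.

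\begin{lemma}[{Stabilizer bootstrapping, \cite[Theorem 6.1]{CGYZ} with $\gamma=3/4$}]\label{lem:boot}
For $0<\tau'\le1/4$, there is an algorithm that uses single- and two-copy measurements, runs in time $n^3\poly(1/\tau')$, and outputs each $3/4$-approximate local maximizer of fidelity at least $\tau'$ with probability at least $2^{-O(\log^2(1/\tau'))}$.
\end{lemma}

\begin{lemma}[{Table lookup, \cite{LKS}; see \cite[Lemma 2.1]{GKW}}]\label{lem:lookup}
For every $f:\{0,1\}^a\to\{0,1\}^b$, the map $\ket{x,y}\mapsto\ket{x,y\oplus f(x)}$ has an exact Clifford+$T$ circuit with $O(\sqrt{b2^a})$ $T$ gates and clean ancillas.
\end{lemma}

\subsection{The hardness assumption}

QETH asserts that for some constant $c>0$, no bounded-error quantum algorithm decides 3SAT on $N$ variables in time $O(2^{cN})$. By a \emph{formula of size $N$} we mean a CNF with at most $N$ variables and at most $N$ clauses, in which each clause has at most three variables and each variable is in at most three clauses. By sparsification~\cite{IPZ} and the usual splitting of variables~\cite{Tovey}, QETH gives a constant $c_0\in(0,1)$ such that satisfiability of these formulas cannot be decided in quantum time $O(2^{c_0N})$.

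A hypothesis is a bit string, interpreted as a state by a rule that does not depend on $\rho$. When we say that an algorithm runs in time $T$, we also require that its hypothesis can be prepared to trace distance $\epsilon/10$ in time $T$. Our reductions specify $\rho$ by explicit rational data. They can therefore prepare it to trace distance $4^{-N}$ in time polynomial in $N$ and the size of that data. They use fewer than $2^N$ copies, so we ignore this error.

\section{Proper agnostic tomography of doped states}\label{sec:alg}

\begin{theorem}\label{thm:alg}
Let $t\ge1$ and let $\cC$ be $\cD_t$ or $\cT_t$. There is a proper algorithm for agnostic tomography of $\cC$ that outputs a circuit, uses single- and two-copy measurements, and runs in time $n^3(2^t/\epsilon)^{O(t)}(1/\tau)^{O(\log1/\tau)}$.
\end{theorem}

\subsection{Construction of the algorithm}

Set $\tau'=\tau4^{-t}$, $k=2t+\lfloor\log_{4/3}(1/\tau')\rfloor$, and $\eta=\epsilon/20$. If $n<2t$, the candidates are the whole net of Lemma~\ref{lem:basic}(d). Otherwise each of many independent trials produces one candidate.

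\smallskip\noindent\textbf{Step 1: Choose a basis.} Run Lemma~\ref{lem:boot} to get $\ket s$. Apply to all further copies a Clifford unitary that sends $\ket s$ to $\ket{0^n}$.

\smallskip\noindent\textbf{Step 2: Sample the important directions.} Choose $0\le h\le h'\le\min\{k,n\}$ at random. Measure $h$ copies in the computational basis, and let $U$ be the span of the outcomes.

\smallskip\noindent\textbf{Step 3: Add random directions.} Choose a uniformly random subspace $W\supseteq U$ of dimension $h'$.

\smallskip\noindent\textbf{Step 4: Guess the circuit.} Choose a random element of the $\eta$-net of $\cC$ on $h'$ qubits. Map $\F_2^{h'}$ onto $W$ with CNOT gates, and undo the Clifford unitary of Step 1.

\smallskip\noindent\textbf{The full algorithm.} Estimate the fidelity of every candidate to error $\epsilon/4$ by running its inverse circuit on $\rho$ and measuring. Output the best candidate.

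\subsection{Analysis of the algorithm}

Let $\ket{\phi^*}=C(\ket\xi\otimes\ket{0^{n-2t}})$ attain $F=F_\cC(\rho)$, as in Lemma~\ref{lem:basic}(c). Let $\mathcal Q$ be the code spanned by the $4^t$ states $C\ket{y,0^{n-2t}}$. Let $S$ be its signed stabilizer group, which has rank $n-2t$.

\begin{lemma}\label{lem:anchor}
Some $3/4$-approximate local maximizer $\ket s$ of fidelity at least $\tau'$ is fixed by a subgroup of $S$ of rank at least $n-k$.
\end{lemma}
\begin{proof}
The weight of $\rho$ on $\mathcal Q$ is at least $\tau$, so one of the $4^t$ basis states has fidelity at least $\tau'$. It is fixed by $S$. While possible, move to a neighbor whose fidelity is larger by a factor above $4/3$. This stops within $k-2t$ moves. A move by $(I+i^\ell P)/\sqrt2$ preserves the stabilizers that commute with $P$, so it lowers the rank by at most one.
\end{proof}

Suppose Step 1 returns this state, and work in the basis where it is $\ket{0^n}$. Let $V_X\subseteq\F_2^n$ be the space of $X$-parts of elements of $S$. The support of $\mathcal Q$ is the affine space cut out by the diagonal elements of $S$, and has dimension $2t+\dim V_X$. Let $V$ be its linear span. Elements of $S$ that fix $\ket{0^n}$ impose homogeneous equations, so
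\[
2t\le\dim V\le\min\{k,\ 2t+1+\dim V_X\}.
\]
Write $p(x)=\bra x\rho\ket x$. If $\chi$ has norm at most $1$ and is supported on $Y\subseteq\F_2^n$, then
\begin{equation}\label{eq:light}
\|\rho^{1/2}\chi\|^2\le p(Y).
\end{equation}
Define $V_1\subseteq V_2\subseteq V$ by
\[
V_1=\spn\{x\in V:p(x)\ge\tau2^{-k}/16\},\qquad V_2=\spn\{x\in V:p(x)\ge\eta^22^{-k}\}.
\]
Then $p(V\setminus V_1)\le\tau/16$ and $p(V\setminus V_2)\le\eta^2$.

\begin{lemma}\label{lem:heavy}
$\dim V-\dim V_1\le2t+1$.
\end{lemma}
\begin{proof}
It suffices to show $V_X\subseteq V_1$. Otherwise some $Z^a$ with $a\perp V_1$ anticommutes with some $P\in S$. Then $(P+Z^a)/\sqrt2$ is a Clifford unitary, and it sends $\phi^*$ to $\phi'=\sqrt2\,\Pi\phi^*$, where $\Pi=(I+Z^a)/2$. Hence $\phi'\in\cC$. The vector $(I-\Pi)\phi^*$ is supported on $V\setminus V_1$. By~\eqref{eq:light}, $\|\rho^{1/2}\phi'\|\ge\sqrt2\cdot\frac34\sqrt F>\sqrt F$, a contradiction.
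\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Suppose $h=\dim V_2$ and $h'=\dim V$, which has probability at least $(k+1)^{-2}$. Choose a basis of $V_1$ from its defining set, and extend it from the defining set of $V_2$. By Lemma~\ref{lem:heavy}, Step 2 samples this basis with probability at least $(\tau2^{-k}/16)^k(\eta^22^{-k})^{2t+1}$. Then $U=V_2$.

In Step 3 we have $p(W\setminus V_2)\le\eta^2$ with probability at least $(\eta^22^{-k-1})^{2t+1}$. Indeed, each $x\notin V_2$ lies in $W$ with probability at most $2^{k-n}$. If $2^{k-n}\le\eta^2/2$, Markov's inequality gives probability at least $1/2$. Otherwise use that $W=V$ with probability at least $2^{-n(2t+1)}$.

Choose an invertible $L$ that fixes $V_2$ pointwise and maps $V$ onto $W$. The states $\phi^*$ and $P_L\phi^*$ agree on $V_2$, so~\eqref{eq:light} gives $\|\rho^{1/2}P_L\phi^*\|\ge\sqrt F-2\eta$. The whole code $P_L\mathcal Q$ is supported on $W$. After identifying $W$ with $\F_2^{h'}$, the state $P_L\phi^*$ is thus the image of $\xi$ under a stabilizer isometry into $h'$ qubits. By Fact~\ref{fact:normal} it belongs to $\cC$ on $h'$ qubits. If Step 4 picks the nearest net point, the candidate has fidelity at least $F-6\eta\ge F-\epsilon/2$.

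Altogether a trial succeeds with probability $2^{-O(k^2)}\epsilon^{O(t)}$. After $2^{O(k^2)}\epsilon^{-O(t)}$ trials, one succeeds with probability at least $0.9$, and the selection loses at most another $\epsilon/2$. Each trial and its fidelity estimate take time $n^3\poly(2^t/\epsilon)$. Since $k^2=O(t^2+\log^2(1/\tau))$, the runtime follows.
\end{proof}

\section{Lower bounds for proper agnostic tomography}\label{sec:proper}

\begin{theorem}\label{thm:proper}
Assume QETH. There is $c>0$ such that no proper algorithm for agnostic tomography of $\cD_t$, on pure inputs with $\tau=0.99$, achieves either of the following:
\begin{enumerate}[label=(\alph*)]
\item time $O(2^{ct^2})$ for $n=2t$ and $\epsilon=t^{-31}$;
\item time $g(t)\poly(n)(1/\epsilon)^{ct}$ for all $n,\epsilon$ and all large $t$, for any function $g$.
\end{enumerate}
The same holds for algorithms that output mixtures of states in $\cP_t$, and for algorithms that only estimate $F_{\cD_t}$ to error $\epsilon$.
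\end{theorem}

\begin{theorem}\label{thm:landscape}
For every $t\ge2$ there is a pure $2t$-qubit state $\psi$ with $F_{\cD_t}(\psi)\ge1-t^{-4}$ for which exactly $2^{2t(t-1)}$ states of $\cD_t$, up to phase, attain the maximum. Their pairwise trace distances are $\Omega(t^{-6})$.
\end{theorem}

\subsection{Construction of the instance}

Fix integers $2\le t\le m$ and an integer $R$ with $R\ge t$ and $R^2\ge m$. Put
\[
\theta=\frac1{500R^3},\qquad\gamma=4R\theta=\frac1{125R^2}.
\]
Divide $n=2m$ qubits into $m$ blocks of two, so that $\F_2^n=B_1\oplus\cdots\oplus B_m$. For $I\subseteq[m]$ let $E_I=\bigcup_{i\in I}B_i\setminus\{0\}$, and let $E=E_{[m]}$. For $T\subseteq[m]$, let $z_T$ have ones exactly on the first qubits of the blocks in $T$. The unperturbed input is the unnormalized vector
\[
\ket u=\ket{0^n}+\theta\sum_{e\in E}\ket e .
\]

Let $\Gamma(y)=(1+3t\theta y)(1+3y^2)^{-t/2}$ for $y\ge0$. Its derivative has the sign of $\theta-y-3(t-1)\theta y^2$. So $\Gamma$ has a unique maximizer $y_*$, which lies in $[\theta/2,\theta]$, and $\mu=\Gamma(y_*)$ is efficiently computable. With $x=3t\theta^2$ we have
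\begin{equation}\label{eq:mu}
\mu\ge\Gamma(\theta)\ge(1+x)e^{-x/2}\ge1+x/2-x^2/2.
\end{equation}

A \emph{canonical state} is built as follows. Choose a set $I$ of $t$ blocks, and put each of them in the state proportional to $\ket{00}+y_*(\ket{01}+\ket{10}+\ket{11})$. Leave the other blocks in $\ket{00}$. Then apply any CZ gates between different blocks of $I$. Canonical states are $t$-doped by Lemma~\ref{lem:basic}(b). The CZ gates do not affect the support of $u$, so every canonical state has inner product exactly $\mu$ with $u$.

\subsection{Rigidity of near-optimal hypotheses}

For a graph $G$, let $e_G(T)$ be the number of its edges inside $T$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\ket\phi=\sum_xa(x)\ket x\in\cP_t$ satisfy $\re\braket{u|\phi}\ge\mu-2R^2\theta^4$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\re\braket{u|\phi}\le\mu$, with equality only if $\phi$ is canonical.
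\item There are a set $I$ of $t$ blocks and a graph $G$ on $I$ such that $\phi$ is supported on $\bigoplus_{i\in I}B_i$ and
\[
\bigl|a(z_T)-(-1)^{e_G(T)}\theta^{|T|}\bigr|\le12\gamma\,\theta^{|T|}\qquad\text{for all }T\subseteq I\text{ with }2\le|T|\le6.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:mu} and $9t^2+4R^2\le16R^2$,
\begin{equation}\label{eq:dist}
\|\phi-u\|^2=2+3m\theta^2-2\re\braket{u|\phi}\le3(m-t)\theta^2+\gamma^2\theta^2 .
\end{equation}
In particular $|a(0)-1|\le\sqrt{3m}\,\theta<0.01$, so $|a(0)|^2>1/2$. Write $\phi\propto K(\chi_1\otimes\cdots\otimes\chi_t)$.

\smallskip\noindent\emph{Step 1: The budget is exhausted.} By Fact~\ref{fact:normal}, the range of $K$ is a stabilizer code with $r\le2t$ logical qubits. A stabilizer with $X$-part $x\ne0$ would force $|a(x)|=|a(0)|$, which is impossible. So all stabilizers are diagonal and fix $\ket{0^n}$. The range is therefore $\spn\{\ket x:x\in V\}$ for a subspace $V$ of dimension $r$. With $\Pi_V$ the projector onto it,
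\[
\|\phi-u\|^2=\theta^2|E\setminus V|+\|\phi-\Pi_Vu\|^2 .
\]
Since $\gamma<1$, inequality~\eqref{eq:dist} gives $|E\cap V|\ge3t$. On the other hand, with $d_i=\dim(V\cap B_i)$,
\[
|E\cap V|=\sum_i(2^{d_i}-1)\le\tfrac32\sum_id_i\le\tfrac32r\le3t.
\]
Equality holds throughout. Hence $r=2t$, every $d_i$ is $0$ or $2$, and $V=\bigoplus_{i\in I}B_i$ with $|I|=t$. Moreover $\|\phi-\Pi_Vu\|\le\gamma\theta$, so
\begin{equation}\label{eq:amps}
|a(0)-1|\le\gamma\theta,\qquad|a(e)-\theta|\le\gamma\theta\ \ (e\in E_I),\qquad|a(x)|\le\gamma\theta\ \ \text{for all other }x.
\end{equation}
Drop the blocks outside $I$. Now $K$ has full rank, so by Fact~\ref{fact:normal} we have $\phi=C(\bigotimes_i\chi_i)$ for a Clifford unitary $C$.

\smallskip\noindent\emph{Step 2: $C$ may be assumed to fix $\ket{0^{2t}}$.} The stabilizer state $C^\dagger\ket{0^{2t}}$ has fidelity above $1/2$ with $\bigotimes_i\chi_i$. By Fact~\ref{fact:normal}, a stabilizer state that is entangled across a cut has fidelity at most $1/2$ with any product across that cut. So $C^\dagger\ket{0^{2t}}$ is a product of two-qubit stabilizer states. Absorbing a Clifford unitary into each $\chi_i$, we may assume $C\ket{0^{2t}}=\ket{0^{2t}}$. Then $C$ normalizes the group of $Z$-strings. It follows that $C=\Delta P_L$, where $L$ is invertible and $\Delta$ is a diagonal Clifford unitary, that is, a product of phase gates and CZ gates.

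\smallskip\noindent\emph{Step 3: $L$ permutes the blocks.} Let $b(x)=\prod_i\chi_i(x_i)$, so that $|b(x)|=|a(Lx)|$. By~\eqref{eq:amps}, $|b(e)/b(0)|\le2\theta$ for $e\in E_I$. Since $b$ is a product, every $x$ that meets at least two blocks has $|b(x)|\le4\theta^2<(1-\gamma)\theta$. For such $x$ we therefore have $Lx\notin E_I$. Thus $L^{-1}$ maps $E_I$ into itself, and so permutes it. Three distinct elements of $E_I$ sum to zero exactly when they lie in one block. Hence $L$ maps blocks onto blocks.

Absorb $P_L$, the phase gates, and the CZ gates inside blocks into the $\chi_i$. We conclude that $\phi$ is a product over blocks followed by CZ gates between different blocks.

\smallskip\noindent\emph{Step 4: The conclusions.} Let $y_i\le2\theta$ be the root mean square of $|a(e)/a(0)|$ over the three nonzero $e\in B_i$. Let $\bar y$ be the mean of the $y_i$. Then $|a(0)|=\prod_i(1+3y_i^2)^{-1/2}$. By Cauchy--Schwarz and the strict convexity of $\log(1+3y^2)$ on $[0,2\theta]$,
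\[
\re\braket{u|\phi}\le|a(0)|\Bigl(1+3\theta\sum_iy_i\Bigr)\le\Gamma(\bar y)\le\mu .
\]
Equality forces $a(0)>0$ and $a(e)=y_*a(0)$ for all $e\in E_I$. This proves (a).

For (b), join $i$ and $j$ in $G$ if there is a CZ gate between the first qubits of these blocks. Then
\[
a(z_T)=(-1)^{e_G(T)}a(0)^{1-|T|}\prod_{i\in T}a(z_{\{i\}}).
\]
By~\eqref{eq:amps}, the relative error is at most $(1+\gamma)^6(1-\gamma)^{-5}-1$. This is at most $12\gamma$ because $\gamma\le0.01$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
Take $m=R=t$ and $\psi=u/\|u\|$. Already $\ket{0^n}$ has fidelity at least $1-t^{-4}$ with $\psi$. By Lemma~\ref{lem:rigid}(a), the maximizers are exactly the canonical states. There is one for each subset of the $4\binom t2$ pairs of qubits in different blocks. Any two are real, have positive inner product, and have opposite signs on an amplitude of size $\Omega(\theta^2)=\Omega(t^{-6})$.
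\end{proof}

\subsection{Encoding a formula}

Let $b_T$ be integers indexed by the sets $T\subseteq[m]$ with $2\le|T|\le6$, and suppose $\sum_T|b_T|\le R^2$. For a set $I$ of $t$ blocks and a graph $G$ on $I$, define
\[
\val(I,G)=\sum_{T\subseteq I}b_T(-1)^{e_G(T)},\qquad\OPT=\max_{I,G}\val(I,G).
\]
The perturbed input is $\psi=(u+v)/\|u+v\|$, where $\ket v=\sum_Tb_T\,\theta^{10-|T|}\ket{z_T}$. We have $\|v\|\le R^2\theta^4$ and $\|u+v\|^2\le1+4R^2\theta^2$. In particular $F_{\cD_t}(\psi)\ge|\braket{0^n|\psi}|^2\ge0.99$.

\begin{lemma}\label{lem:value}
For $\cC=\cD_t$ and for $\cC=\cP_t$,
\[
\Bigl|\,\|u+v\|\sqrt{F_\cC(\psi)}-\mu-\theta^{10}\OPT\Bigr|\le0.1\,\theta^{10}.
\]
\end{lemma}
\begin{proof}
The first term is the supremum of $\re\braket{u+v|\phi}$ over $\phi\in\cC$. If $\phi$ violates the hypothesis of Lemma~\ref{lem:rigid}, this quantity is below $\mu-R^2\theta^4\le\mu+\theta^{10}\OPT$. Otherwise, part (b) of that lemma gives
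\[
\bigl|\braket{v|\phi}-\theta^{10}\val(I,G)\bigr|\le12\gamma R^2\theta^{10}\le0.1\,\theta^{10},
\]
and part (a) completes the upper bound.

For the lower bound, take an optimal pair $(I,G)$, and the canonical state on $I$ with CZ gates along $G$. Lemma~\ref{lem:rigid} applies to this state and returns the same pair, because the support determines $I$ and the signs of the $a(z_{\{i,j\}})$ determine $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
Let $\epsilon\le\theta^{10}/10$, and run any of the algorithms in the statement on $\psi$. If it returns a hypothesis, estimate its fidelity with $\psi$ to error $\epsilon$ using $O(1/\epsilon^2)$ swap tests. With probability at least $0.6$ we obtain a number in $[F_{\cD_t}(\psi)-2\epsilon,\ F_{\cP_t}(\psi)+2\epsilon]$. By Lemma~\ref{lem:value}, this number determines the integer $\OPT$. It remains to encode a formula of size $N$.

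\smallskip\noindent(a) Each variable shares a clause with at most six others. Color the variables with seven colors so that the variables of each clause have distinct colors. Put $t_0=\lceil\sqrt{2N}\rceil+1$ and $m=R=t=7t_0$. Split $[t]$ into seven groups of size $t_0$. Since $\binom{t_0}2\ge N$, each variable can be given its own pair of vertices in the group of its color. A graph then encodes an assignment $w$, in which a variable is true when its pair is an edge. Call a pair \emph{crossing} if its ends lie in different groups.

Expand eight times the number of satisfied clauses as
\[
\beta_\varnothing+\sum_{Y\ne\varnothing}\beta_Y(-1)^{\sum_{y\in Y}w_y}.
\]
Each $Y$ that occurs is contained in a clause, the $\beta_Y$ are integers, and $\sum_{Y\neq\varnothing}|\beta_Y|\le7N$. Let $T_Y$ be the union of the pairs of the variables in $Y$. It has $2|Y|\le6$ vertices. Its remaining pairs are all crossing, and there are at most $12$ of them. Choose the $b_T$ so that
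\[
\val([t],G)=\sum_{Y\ne\varnothing}\Bigl(\beta_Y(-1)^{e_G(T_Y)}+|\beta_Y|\sum_{\text{crossing }\pi\subseteq T_Y}(-1)^{e_G(\pi)}\Bigr).
\]
Then $\sum_T|b_T|\le91N\le R^2$.

Deleting all crossing edges does not decrease any summand. Indeed, if $T_Y$ contained one, the second part gains at least $2|\beta_Y|$ and the first loses at most $2|\beta_Y|$. Without crossing edges, the value is eight times the number of satisfied clauses plus a known constant. So $\OPT$ decides satisfiability.

For large $N$ we have $t^{-31}\le\theta^{10}/10$ and $t^2\le100N$. The total time is $\poly(N)2^{100cN}$, which contradicts QETH for $c=c_0/200$.

\smallskip\noindent(b) Fix $t$, and split the clauses into $t$ groups of at most $\lceil N/t\rceil$ clauses. Create one block for each group and each assignment to its variables that satisfies it. Reject if some group has none. Then $t\le m\le8t\cdot2^{3N/t}$.

Put $b_{\{i,j\}}=1$ if $i$ and $j$ are consistent assignments from different groups, and let all other $b_T$ be zero. Then $\OPT=\binom t2$ if and only if the formula is satisfiable. Take $R=m$ and $\epsilon=\theta^{10}/10=\Theta(m^{-30})$. For a constant $A$ independent of $t$, the total time is
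\[
O_t(m^{A+30ct})=O_t\bigl(2^{(90c+3A/t)N}\bigr).
\]
For large $t$ this contradicts QETH.
\end{proof}

\begin{remark}
Appending qubits in state $\ket0$ to $\psi$ preserves the reduction, since by Lemma~\ref{lem:basic}(a) they can be discarded from the hypothesis. This gives the bound $n^{\Omega(\log n)}$ for $t=\log n$ stated in the introduction.
\end{remark}

\section{Lower bounds for all short hypotheses}\label{sec:short}

In this section a hypothesis $\sigma$ is scored by $\tr(\rho\sigma)$. This equals the fidelity when $\sigma$ is pure. Mixed hypotheses are allowed under the same score, but we make no claim about their Uhlmann fidelity.

\begin{theorem}\label{thm:short}
Assume QETH. For every $\delta\in(0,1)$ there is $c>0$ such that no algorithm running in time $\poly(n)2^{t^{2-\delta}}$ solves the following problem for $n=t$ and $\tau=\epsilon=2^{-t^\delta}$. Given copies of a state $\rho$ with $F_{\cT_t}(\rho)\ge\tau$, output at most $\poly(n)2^{t^c}$ bits describing a state $\sigma$ such that $\tr(\rho\sigma)\ge F_{\cT_t}(\rho)-\epsilon$, with probability at least $2/3$.
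\end{theorem}

Let $\Phi$ be a formula of size $N$, with $N$ large. Repeat literals and clauses so that every clause has three literals and the number of clauses is a power of two, $M\le2N$. Set
\[
d=\lceil13/\delta\rceil,\quad D=\lceil N^{1/d}\rceil,\quad j=\lceil N^{1/d^2}\rceil,\quad L=2^{\lfloor j/2\rfloor},\quad n=t=\lceil N^{1/2+3/d}\rceil .
\]
Hidden constants may depend on $d$. Let $\F$ be a field of characteristic two with $2D\le|\F|<4D$. Fix $H\subseteq\F$ of size $D$, and identify the variables with distinct points of $H^d$.

\subsection{A commitment that binds against small lists}

A \emph{label} is an axis-parallel line in $\F^d$ together with a univariate polynomial of degree less than $D$. A \emph{seed} is a tuple $J\in\F^j$, and a \emph{commitment} is a function $g:[j]^d\to\F$.

Given $J$, an \emph{opening} of a variable $x\in H^d$ specifies, for each $i\in[d]$ and $\alpha\in[j]^{d-i}$, a polynomial $p_{i,\alpha}$ of degree less than $D$ on the line
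\[
(x_1,\ldots,x_{i-1},\,*\,,J_{\alpha_1},\ldots,J_{\alpha_{d-i}}).
\]
Thus an opening is a list of labels. It is \emph{valid for $(J,g)$} if, for all $a\in[j]$ and all $\alpha$,
\begin{equation}\label{eq:valid}
p_{1,\alpha}(J_a)=g(a,\alpha),\qquad p_{i,\alpha}(J_a)=p_{i-1,(a,\alpha)}(x_{i-1})\quad(2\le i\le d).
\end{equation}
Its \emph{value} is $p_{d,\varnothing}(x_d)$. An \emph{answer} for a clause $\kappa$ consists of openings of its three variables. It is \emph{valid} if the openings are valid and their values are bits that satisfy $\kappa$.

Suppose $w$ satisfies $\Phi$. Extend it by zeros to $H^d$, and then to a polynomial $\hat w$ of degree less than $D$ in each variable. The \emph{honest commitment} is $g_J(\alpha)=\hat w(J_{\alpha_1},\ldots,J_{\alpha_d})$. The \emph{honest answers} label each line by the restriction of $\hat w$ to it. These answers are valid for $(J,g_J)$. The converse holds for any strategy with at most $L$ labels.

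\begin{lemma}[Binding]\label{lem:bind}
Let $\cL$ be a set of at most $L$ labels. Suppose that for every seed $J$ there is a commitment $g$ for which every clause has a valid answer using only labels from $\cL$. Then $\Phi$ is satisfiable.
\end{lemma}
\begin{proof}
Two distinct polynomials of degree less than $D$ agree at all of $J_1,\ldots,J_j$ with probability at most $2^{-j}$ over a random seed. Since $\binom L22^{-j}<1$, some seed $J$ separates all the distinct polynomials that occur in $\cL$. Fix this seed and its commitment $g$.

By~\eqref{eq:valid} and induction on $i$, each variable has at most one valid opening with labels from $\cL$. Assign each variable the value of that opening. This assignment agrees with all the valid answers, so it satisfies every clause.
\end{proof}

\subsection{Construction of the instance}

A \emph{transcript} is a tuple $\omega=(J,\kappa,g,o)$ of a seed, a clause, a commitment, and an answer, which need not be valid. It contains $s\le3dj^{d-1}$ labels. Transcripts are in bijection with the strings of some length $z=O(N^{2/d}\log N)$. Put $Z=2^z$.

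Give every label an independent uniform \emph{tag} in $\{0,1\}^{8z}$. Let $\tilde\omega$ be $\omega$ followed by the tags of its $s$ labels, padded with zeros to $n$ bits. This fits, since $z+8sz=O(N^{3/d}\log N)$. Let $\Pi$ project onto the span of the $Z$ vectors $\ket{\tilde\omega}$. Fix a seed $J_0$ and a clause $\kappa_0$, and define
\[
f_{J,\kappa,g}=\sum_{o\text{ valid}}\ket{\widetilde{(J,\kappa,g,o)}},\qquad f_J=\sum_gf_{J,\kappa_0,g},\qquad f=f_{J_0}.
\]
The \emph{constraint vectors} are all the vectors $f_J-f$ and $f_{J,\kappa,g}-f_{J,\kappa_0,g}$. The first kind makes a hypothesis respond to every seed. The second makes its commitment independent of the clause. Let
\[
A=\ket f\!\bra f-16Z^2\sum_{\text{constraints }h}\ket h\!\bra h,\qquad\rho=\frac{\Pi+Z^{-5}A}{W},
\]
where $W$ normalizes the trace. There are at most $2Z$ constraint vectors, each of squared norm at most $Z$. Hence $\|A\|\le33Z^4\le Z^5/2$. So $\rho$ is a state, and $Z/2\le W\le3Z/2$. The instance can be sampled in time $\poly(Z)$.

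Since $\rho$ is supported on $Z$ basis states, $F_{\cT_t}(\rho)\ge1/Z$ for every $\Phi$. Finally, put
\[
\beta=(M|\F|^j)^{-1/2}\ge Z^{-1/2},\qquad\tau_0=(1+\beta^2Z^{-5})/W .
\]

\subsection{Analysis of the instance}

\begin{lemma}[Completeness]\label{lem:complete}
If $\Phi$ is satisfiable, then $F_{\cT_t}(\rho)\ge\tau_0$ for every choice of tags.
\end{lemma}
\begin{proof}
Let $\ket\phi$ give amplitude $\beta$ to the tagged honest transcript for each pair $(J,\kappa)$. Then $\braket{f_{J,\kappa,g}|\phi}$ equals $\beta$ if $g=g_J$, and $0$ otherwise. So $\phi$ is orthogonal to every constraint vector, and $\bra\phi\rho\ket\phi=\tau_0$.

To prepare $\phi$, put $(J,\kappa)$ in uniform superposition with Hadamard gates. Then use Lemma~\ref{lem:lookup} to look up
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item the three variables of $\kappa$;
\item the $j^d$ values of $\hat w$ that make up $g_J$;
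\item for each of the $s$ lines, the restriction of $\hat w$ to it and the tag of that label.
\end{enumerate}
Finally uncompute (i). The addresses in (ii) and (iii) consist of fixed coordinates of $J$ and of the three variables, so they need no further computation.

There are $O(N^{1/d})$ lookups. Each table has $O(N)$ entries of $O(z)$ bits, because $|\F|^d=O(N)$. The number of $T$ gates and ancillas is therefore $O(N^{1/d}\sqrt{Nz})=O(N^{1/2+2/d}\sqrt{\log N})=o(t)$. Hence $\phi$ is an $n$-qubit state of $\cT_t$.
\end{proof}

Call an $n$-bit string $y$ \emph{heavy} for $\sigma$ if $\bra y\sigma\ket y\ge Z^{-6}$. Let $\cL(\sigma)$ be the set of labels that occur in transcripts $\omega$ for which $\tilde\omega$ is heavy.

\begin{lemma}[Short hypotheses know few labels]\label{lem:few}
With probability at least $1-2^{1-L/2}$ over the tags, every hypothesis $\sigma$ with a description of at most $L/2$ bits has $|\cL(\sigma)|<L$.
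\end{lemma}
\begin{proof}
Fix $\sigma$ before the tags are drawn. It has at most $Z^6$ heavy strings. Parsed as a tagged transcript, each makes $s\le Z$ guesses for the tag of a label. Any $L$ guesses that concern distinct labels are all correct with probability $Z^{-8L}$. Thus $\Pr[|\cL(\sigma)|\ge L]\le Z^{7L}Z^{-8L}\le2^{-L}$. Take a union bound over the fewer than $2^{L/2+1}$ descriptions.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
If $\Phi$ is unsatisfiable and $|\cL(\sigma)|\le L$, then $\tr(\rho\sigma)\le\tau_0-Z^{-8}$.
\end{lemma}
\begin{proof}
Suppose that $\tr(A\sigma)\ge\beta^2/2$. Use the seminorm $\|x\|_\sigma=\|\sigma^{1/2}x\|$, and let $\nu=\|f\|_\sigma$. By the definition of $A$, we have $\nu\ge(2Z)^{-1/2}$, and $\|h\|_\sigma\le\nu/(4Z)$ for every constraint vector $h$.

Fix any seed $J$, and apply the triangle inequality repeatedly. First, $\|f_J\|_\sigma\ge\nu/2$. So some commitment $g$ has $\|f_{J,\kappa_0,g}\|_\sigma\ge\nu/(2Z)$. For this $g$, every clause $\kappa$ has $\|f_{J,\kappa,g}\|_\sigma\ge\nu/(4Z)$. Hence every clause has a valid answer whose tagged transcript has seminorm at least $\nu/(4Z^2)\ge Z^{-3}$, and is therefore heavy. Lemma~\ref{lem:bind}, applied to $\cL(\sigma)$, now shows that $\Phi$ is satisfiable, a contradiction.

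So $\tr(A\sigma)<\beta^2/2$. Since $\tr(\Pi\sigma)\le1$, we get $\tau_0-\tr(\rho\sigma)\ge\beta^2Z^{-5}/(2W)\ge Z^{-8}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Take $c=1/(2d^2)$, and suppose the algorithm exists. Since $t\le N$, we have $t^c\le\sqrt j$, so for large $N$ its output has at most $L/2$ bits. Since $t^\delta\ge N^{\delta/2}\ge N^{6/d}$, we have $\tau=\epsilon\le Z^{-8}/4$. In particular the promise $F_{\cT_t}(\rho)\ge\tau$ always holds.

Sample the tags and run the algorithm on $\rho$. Estimate $\tr(\rho\sigma)$ to error $Z^{-8}/5$ by swap tests, with failure probability at most $0.01$. Accept if the estimate exceeds $\tau_0-Z^{-8}/2$. By Lemma~\ref{lem:complete}, a satisfiable formula is accepted with probability at least $0.6$. By Lemmas~\ref{lem:few} and~\ref{lem:sound}, an unsatisfiable one is accepted with probability at most $0.1$.

The total time is $\poly(Z)\,2^{t^{2-\delta}}$. This is $2^{o(N)}$, because $z=o(N)$ and
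\[
(1/2+3/d)(2-\delta)\le1+6/d-\delta/2<1 .
\]
That contradicts QETH.
\end{proof}

\appendix
\section{Deferred proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:basic}}

Let $\ket\Omega=(\ket{00}+\ket{11})/\sqrt2$.

\smallskip\noindent(a) Measuring the discarded qubits does not change the output, so the output is a mixture of one pure state per branch. On a branch, each measurement acts as a fixed projection. A single-qubit gate $U$ can be applied, up to a scalar, by supplying $(I\otimes U)\ket\Omega$ and projecting the wire and the first supplied qubit onto $\bra\Omega$. So the branch is a stabilizer map applied to at most $t$ two-qubit states.

\smallskip\noindent(b) Let the amplitudes be $a_{00},a_{01},a_{10},a_{11}$. The operator $U=a_{00}I+i(a_{10}X+a_{01}Z+a_{11}Y)$ is unitary. The Clifford unitary $(X^aZ^b\otimes I)\ket\Omega\mapsto\ket{ab}$ sends $(U\otimes I)\ket\Omega$ to
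\[
a_{00}\ket{00}+ia_{10}\ket{10}+ia_{01}\ket{01}-a_{11}\ket{11}.
\]
Now apply $\mathrm{diag}(1,-i)$ to both qubits.

\smallskip\noindent(c) We use induction on the gates. Suppose the current state is $C(\ket\xi\otimes\ket{0^{n-r}})$ with $r\le n-2$, and the next gate $U$ acts on qubit $i$. Let $P=C^\dagger X_iC$ and $Q=C^\dagger Z_iC$. Composing $C$ with a CNOT circuit on the last $n-r$ qubits does not change the state. In this way we can arrange that $P$ and $Q$ are diagonal outside the first $r+2$ qubits.

On states whose other qubits are zero, $P$ and $Q$ then act as anticommuting Pauli operators $P',Q'$ on $r+2$ qubits. Choose a Clifford unitary $G$ on these qubits with $GP'G^\dagger=X_1$ and $GQ'G^\dagger=Z_1$. Since $C^\dagger UC$ is a linear combination of $I,P,Q,PQ$, it acts on such states as $G^\dagger UG$, with $U$ on the first qubit. So each gate adds two qubits and one copy of the same gate to the circuit for $\xi$.

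\smallskip\noindent(d) Move all Clifford gates to the start of the circuit. The state becomes a stabilizer state followed by at most $t$ unitaries $GUG^\dagger$, with $G$ Clifford and $U$ on the first qubit. There are $2^{O(h^2)}$ stabilizer states. Given $U$, the unitary $GUG^\dagger$ is determined by the signed pair $(GX_1G^\dagger,GZ_1G^\dagger)$, for which there are $2^{O(h)}$ choices. For $\cD_t$, also round each $U$ to an $(\eta/t)$-net of single-qubit gates, which has size $(t/\eta)^{O(1)}$. \qed

\end{document}
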